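# A Bounded-Residual Alternative for εe-Pareto Solutions in Asplund Spaces with Nonsolid Ordering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen the necessary condition of Bao and Pattanaik for $\varepsilon e$-Pareto solutions of vector optimization problems in Asplund spaces. The objective is continuous, and the ordering set is closed but may be nonconvex and have empty interior. We normalize multipliers by $\langle z^*,e\rangle=1$ and prove an alternative in terms of Fréchet coderivatives. Given $\varepsilon'>\varepsilon$ and $\lambda>0$, either some multiplier within distance $\lambda$ of the solution has a residual of norm at most $\varepsilon'/\lambda$, or the residuals obey this bound on any prescribed finite-dimensional subspace and stay bounded in norm while the multipliers tend to infinity. The constants are sharp. For a closed convex cone $\Theta$ and $e\in\Theta\setminus(-\Theta)$, the first case holds for all continuous objectives exactly when the domain is finite-dimensional or $e\in\operatorname{int}\Theta$.

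**Keywords** vector optimization · approximate Pareto solutions · nonsolid ordering sets · Fréchet coderivatives · necessary suboptimality conditions

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29

## 1 Introduction

Many decision problems compare outcomes that are functions or sequences. Let $Z$ be a Banach space of such outcomes, and let $\Theta\subset Z$ be a closed set containing the origin, called the ordering set. It induces the relation

$$z_1\le_\Theta z_2\iff z_2-z_1\in\Theta. \tag{1.1}$$

If $\Theta$ is a proper convex cone and $e\in\operatorname{int}\Theta$, the Gerstewitz functional [13] reduces a vector problem to a scalar one and produces multipliers with $\langle z^*,e\rangle=1$. The natural cones of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, have no interior points, and for them this functional is no longer continuous.

For such cones, Durea, Dutta and Tammer [10] obtained multiplier rules at approximate solutions. Given $f:X\to Z$, $\Omega\subset X$, $e\in Z$ and $\varepsilon>0$, a point $\bar x\in\Omega$ is called *$\varepsilon e$-optimal* if

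$$f(\bar x)-\varepsilon e\notin f(\Omega)+\Theta. \tag{1.2}$$

Bao and Pattanaik allowed arbitrary closed ordering sets. Their main result [1, Theorem 9] concerns a continuous $f$ between Asplund spaces, with $\Omega=X$ and, implicitly, $\|e\|=1$. For $\lambda>\varepsilon$ it provides $y$ with $\|y-\bar x\|<\lambda$, a point $\theta\in\Theta$, and dual elements such that

$$z^*\in-N(\theta;\Theta),\quad \|z^*\|=1,\quad y^*\in D_N^*f(y)(z^*),\quad \|y^*\|<\frac{\varepsilon}{\lambda-\varepsilon}. \tag{1.3}$$

We call $y^*$ the *residual*. Two groups of results bear on this condition.

The first consists of the separation theorems of Zheng and Ng [19], who applied them to approximate Pareto solutions, and their refinements by Bui, Cuong, Kruger and Thao [5,8,9]. These already give estimates of order $\varepsilon/\lambda$ with Fréchet normals. Like (1.3), they normalize dual vectors by their norms, which can leave the condition without content. For instance, let $Z=\ell_2$ carry its natural cone and let $f$ be $C^1$ with compact derivatives. The coordinate functionals $z_n^*$ are positive, have norm one, and satisfy $\|\nabla f(y)^*z_n^*\|\to0$. Hence (1.3) holds at every point, optimal or not.

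The second group normalizes the multiplier of the objective. Bao and Tammer [2] use the Gerstewitz functional for nonsolid convex cones under additional hypotheses. The rules in [4,15,16,17] need no qualification condition, but control the residual only in the weak\* topology. A conclusion of that kind does not imply (1.3).

Our aim is to show that one multiplier satisfies both kinds of estimate, with a much smaller norm error than either kind provides. Under the hypotheses of [1, Theorem 9], fix $\lambda>0$, $\varepsilon'>\varepsilon$, a finite-dimensional subspace $L\subset X$, and a nonnegative function $\omega$ that tends to infinity, however slowly. We obtain $y$ with $\|y-\bar x\|<\lambda$, $\theta\in\Theta$, $z^*\in-\widehat N(\theta;\Theta)$ and $y^*\in\widehat D^*f(y)(z^*)$ such that

$$\langle z^*,e\rangle=1,\qquad \|y^*\|_L\le\frac{\varepsilon'}{\lambda},\qquad \|y^*\|\le\max\Big\{\frac{\varepsilon'}{\lambda},\ \omega(\|z^*\|)\Big\}, \tag{1.4}$$

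where $\|y^*\|_L$ is the norm of the restriction of $y^*$ to $L$. A linear $\omega$ already gives (1.3). Example 11 exhibits a nonoptimal point that satisfies both earlier kinds of condition with zero error and violates (1.4).

Estimate (1.4) follows from an alternative for closed-graph multifunctions, Theorem 8. If the residual cannot be made small in norm, then it stays below an explicit constant while $\|z^*\|\to\infty$. The bounds on the residual, taken alone, are in the spirit of the Clarke–Ledyaev mean value inequality [7]. To our knowledge, the alternative is new.

Section 2 collects definitions and tools. Section 3 proves the alternative and derives conditions for unconstrained and constrained problems. Section 4 determines when the second case can be dropped for convex cones and shows that the estimates are sharp.

## 2 Preliminaries

All spaces are real Banach spaces, $\mathbb B$ is the closed unit ball, and $t^+:=\max\{t,0\}$. We write $d(\cdot,\Omega)$ and $\iota_\Omega$ for the distance and indicator functions of a set $\Omega$. A Banach space is Asplund if each of its separable subspaces has a separable dual. Finite products of Asplund spaces are Asplund.

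**Definition 1 (Fréchet constructions).** The Fréchet normal cone to $\Omega\subset X$ at $x\in\Omega$ is

$$\widehat N(x;\Omega):=\{x^*\in X^*\mid \langle x^*,u-x\rangle\le o(\|u-x\|)\ \text{ as } u\to x,\ u\in\Omega\}.$$

The Fréchet coderivative of $F:X\rightrightarrows Z$ at $(y,z)\in\operatorname{gph}F$ is

$$\widehat D^*F(y,z)(z^*):=\{y^*\in X^*\mid (y^*,-z^*)\in\widehat N((y,z);\operatorname{gph}F)\},$$

and $z$ is omitted for single-valued mappings. For a function $g$ finite at $y$, we write $y^*\in\widehat\partial g(y)$ if $g(x)\ge g(y)+\langle y^*,x-y\rangle-o(\|x-y\|)$.

The limiting objects $N$, $D_N^*$ and $\partial$ of [14] contain the corresponding Fréchet ones. The definition gives a simple lower bound for subgradients. If $y^*\in\widehat\partial g(y)$, $L$ is a subspace, and $v_\tau\in L$ with $\|v_\tau\|\le K$, then

$$g(y+\tau v_\tau)\le g(y)-\kappa\tau+o(\tau)\ \text{ as }\tau\downarrow0\quad\Longrightarrow\quad \|y^*\|_L\ge\kappa/K. \tag{2.5}$$

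We use the following known results.

**Proposition 2**

(i) (Ekeland [11]) *Let $\phi$ be real-valued, lower semicontinuous and bounded below on a closed subset $C$ of a Banach space. For $q'\in C$ and $\eta>0$, there is $q\in C$ such that $\phi(q)+\eta\|q-q'\|\le\phi(q')$ and $q$ minimizes $\phi+\eta\|\cdot-q\|$ on $C$.*

(ii) (Fabian [12]; see [14, Theorem 2.33]) *Let $S$ be a closed subset of an Asplund space $W$, and let $q$ be a local minimizer on $S$ of a convex Lipschitz function $\psi:W\to\mathbb R$. For every $\delta>0$ there are $q_1\in W$ and $q_2\in S$ within distance $\delta$ of $q$, and $\xi\in\partial\psi(q_1)$, $\nu\in\widehat N(q_2;S)$, such that $\|\xi+\nu\|\le\delta$.*

(iii) [14, Theorem 3.36] *If $X$ is Asplund, $g:X\to\mathbb R$ is locally Lipschitz, $\Omega$ is closed and $y\in\Omega$, then $\widehat\partial(g+\iota_\Omega)(y)\subset\partial g(y)+N(y;\Omega)$.*

Our basic assumption on $F:X\rightrightarrows Z$, $e\in Z$ and $\varepsilon,\lambda>0$ is a local form of (1.2):

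$$\operatorname{gph}F\text{ is closed},\qquad \bar z\in F(\bar x),\qquad \bar z-\varepsilon e\notin F(\bar x+\lambda\mathbb B). \tag{2.6}$$

**Definition 3 (normalized multipliers).** A quadruple $(y,z,y^*,z^*)$ is a *normalized multiplier* of $F$ if

$$z\in F(y),\qquad y^*\in\widehat D^*F(y,z)(z^*),\qquad \langle z^*,e\rangle=1.$$

It is *$(\varepsilon',\lambda)$-admissible* if, in addition,

$$\|y-\bar x\|<\lambda,\qquad \langle z^*,z-\bar z\rangle-\langle y^*,y-\bar x\rangle\ge-\varepsilon'. \tag{2.7}$$

**Definition 4 (clearance of a subspace).** For a linear subspace $L\subset X$, put $U_r:=\{u\in\lambda\mathbb B\mid d(u,L)\le r\}$ and

$$\gamma(L):=\sup\{r\in(0,\lambda]\mid \bar z-\varepsilon e\notin\operatorname{cl}F(\bar x+U_r)\},\qquad \sup\emptyset:=0. \tag{2.8}$$

**Proposition 5** *Under (2.6), $\gamma(L)>0$ for every finite-dimensional subspace $L$.*

**Proof.** Otherwise there are $u_n\in\lambda\mathbb B$ with $d(u_n,L)\to0$ and $z_n\in F(\bar x+u_n)$ with $z_n\to\bar z-\varepsilon e$. Since $\dim L<\infty$, a subsequence of $\{u_n\}$ converges to some $u\in\lambda\mathbb B$. Closedness of the graph gives $\bar z-\varepsilon e\in F(\bar x+u)$, contrary to (2.6). □

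## 3 Main Result

We study the problem

$$\Theta\text{-minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{3.9}$$

where $f:X\to Z$ is continuous between Asplund spaces, $\Omega$ and $\Theta$ are closed, and $0\in\Theta$. The unconstrained problem is the case $\Omega=X$. Let $f_\Omega$ be the restriction of $f$ to $\Omega$, and set

$$F(x):=f(x)+\Theta\ \text{ for }x\in\Omega,\qquad F(x):=\emptyset\ \text{ for }x\notin\Omega. \tag{3.10}$$

This mapping has a closed graph. If $\bar x$ is $\varepsilon e$-optimal, then (2.6) holds with $\bar z=f(\bar x)$ for every $\lambda>0$.

We begin with two auxiliary results. The first is a variant of [1, Lemma 8].

**Lemma 6** *Let $F$ be given by (3.10), and let $y\in\Omega$, $\theta\in\Theta$ and $z^*\in Z^*$.*

(a) *If $y^*\in\widehat D^*F(y,f(y)+\theta)(z^*)$, then $z^*\in-\widehat N(\theta;\Theta)$ and $y^*\in\widehat D^*f_\Omega(y)(z^*)$. If also $\Theta+\Theta\subset\Theta$, then $y^*\in\widehat D^*F(y,f(y))(z^*)$.*

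(b) *If $\Theta$ is a convex cone and $z^*\in-\widehat N(\theta;\Theta)$, then $z^*\ge0$ on $\Theta$.*

(c) *If $f$ is locally Lipschitz, then $\widehat D^*f_\Omega(y)(z^*)\subset\widehat\partial(\langle z^*,f\rangle+\iota_\Omega)(y)$.*

**Proof.** A Fréchet normal to a set is also normal to every subset containing the base point. For (a), apply this to the subsets $\{y\}\times(f(y)+\Theta)$ and $\operatorname{gph}f_\Omega+(0,\theta)$ of $\operatorname{gph}F$, and translate. When $\Theta+\Theta\subset\Theta$, do the same with $\operatorname{gph}F+(0,\theta)$.

For (b), note that $\theta+t\theta'\in\Theta$ for all $\theta'\in\Theta$ and $t\ge0$.

For (c), every $y^*\in\widehat D^*f_\Omega(y)(z^*)$ satisfies, as $x\to y$ in $\Omega$,

$$\langle y^*,x-y\rangle-\langle z^*,f(x)-f(y)\rangle\le o(\|x-y\|+\|f(x)-f(y)\|)=o(\|x-y\|).\qquad □$$

The second lemma contains the main argument and is valid in all Banach spaces. Let $F$ be any mapping satisfying (2.6), translated so that $\bar x=0$ and $\bar z=0$. Put $\beta:=\varepsilon/\lambda$, give $W:=X\times\mathbb R\times Z$ the sum norm, and define

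$$S:=\{(x,t,w)\mid w-te\in F(x)\},\qquad Q:=\{(x,t,w)\mid \|x\|<\lambda,\ |t|<\varepsilon,\ \|w\|<1\}.$$

The set $S$ is closed and $Q$ is open. For a subspace $L\subset X$, $m\ge0$ and $k\in\mathbb N$, let

$$\Gamma_{m,k}(x,t,w):=\beta\|x\|-t+m\,d(x,L)+k\|w\|.$$

The function $\Gamma_{0,k}$ does not depend on $L$. Given $\eta>0$, we call $q\in S$ *stationary* for $\Gamma_{m,k}$ if it is a local minimizer of $\Gamma_{m,k}+3\eta\|\cdot-q\|$ on $S$.

**Lemma 7** *For every $\eta>0$ there is $q_0=(x_0,t_0,0)\in S\cap Q$ with $\beta\|x_0\|\le t_0$ for which at least one of the following holds.*

(a) *The point $q_0$ is stationary for $\Gamma_{0,k}$ for some $k$.*

(b) *For every subspace $L\ni x_0$ with $\gamma(L)>0$ and every sufficiently large $k$, there are a number $m$ with*

$$0\le m\le M:=\varepsilon/\gamma(L)-\beta+\eta$$

*and a point $q=(x,t,w)\in S\cap Q$, stationary for $\Gamma_{m,k}$, such that $0<\|w\|<\varepsilon/k$.*

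**Proof.** Let $S_\varepsilon:=\{(x,t,w)\in S\mid t\le\varepsilon\}$ and $T:=\{(x,t,w)\in S_\varepsilon\mid w=0\}$. The function $\varphi(x,t,w):=\beta\|x\|-t$ is bounded below on $S_\varepsilon$. Proposition 2(i), started at $0\in T$, gives $q_0=(x_0,t_0,0)\in T$ with $\varphi(q_0)\le0$ that minimizes $\varphi+\eta\|\cdot-q_0\|$ on $T$.

We have $\beta\|x_0\|\le t_0\le\varepsilon$, so $\|x_0\|\le\lambda$. Since $-t_0e\in F(x_0)$, assumption (2.6) forces $t_0<\varepsilon$. Hence $q_0\in Q$.

For $L\ni x_0$, define

$$\Phi_{m,k}:=\Gamma_{m,k}-\varphi(q_0)+2\eta\|\cdot-q_0\|.$$

Then

$$\Phi_{m,k}(q_0)=0,\qquad \Phi_{m,k}(q)\ge\eta\|q-q_0\|\quad\text{for all }q\in T. \tag{3.11}$$

By the triangle inequality, if $q$ is a local minimizer of $\Phi_{m,k}+\eta\|\cdot-q\|$ on $S$, then $q$ is stationary for $\Gamma_{m,k}$. In particular, (a) holds if $q_0$ is a local minimizer of some $\Phi_{0,k}$ on $S$. We assume from now on that this happens for no $k$, and prove (b).

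Fix $L\ni x_0$ with $\gamma(L)>0$. Since $\gamma(L)\le\lambda$, we have $M>0$. The number $r:=\varepsilon/(\beta+M)$ is smaller than $\gamma(L)$, so

$$s:=d(-\varepsilon e,F(U_r))>0.$$

Take any $k$ with $\varepsilon/k\le\min\{s,1\}$. There are two cases.

*Case 1: $q_0$ is not a local minimizer of $\Phi_{M,k}$ on $S$.* Since $t_0<\varepsilon$, the function $\Phi_{M,k}$ takes a negative value on $S_\varepsilon$. It is also bounded below there. Proposition 2(i) gives $q=(x,t,w)\in S_\varepsilon$ with $\Phi_{M,k}(q)<0$ that minimizes $\Phi_{M,k}+\eta\|\cdot-q\|$ on $S_\varepsilon$. By (3.11), $w\ne0$. Since $\varphi(q_0)\le0$,

$$\beta\|x\|+M\,d(x,L)+k\|w\|<t\le\varepsilon. \tag{3.12}$$

Thus $t>0$, $\|x\|<\lambda$ and $\|w\|<\varepsilon/k$. Using $d(x,L)\le\|x\|$, we also get $d(x,L)<r$, so $x\in U_r$.

If $t=\varepsilon$, then $w-\varepsilon e\in F(U_r)$ with $\|w\|<s$, contrary to the definition of $s$. Therefore $t<\varepsilon$. It follows that $q\in Q$ and that $q$ is a local minimizer of $\Phi_{M,k}+\eta\|\cdot-q\|$ on $S$. The required point has been found with $m=M$.

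*Case 2: $q_0$ is a local minimizer of $\Phi_{M,k}$ on $S$.* Divide $[0,M]$ into finitely many intervals of length at most $\eta$. Since $q_0$ is not a local minimizer of $\Phi_{0,k}$, one of these intervals $[m',m]$ has the property that $q_0$ is a local minimizer on $S$ of $\Phi_{m,k}$ but not of $\Phi_{m',k}$.

Choose a closed ball $V\subset Q$ with center $q_0$ and radius $\rho<\varepsilon/k$ such that $\Phi_{m,k}\ge0$ on $S\cap V$. Then choose $q'=(x',t',w')\in S$ with

$$\rho':=\|q'-q_0\|<\rho/2,\qquad \Phi_{m',k}(q')<0.$$

Because $x_0\in L$, we have $\Phi_{m,k}(q')<\eta\,d(x',L)\le\eta\rho'$. Proposition 2(i), started at $q'$, gives $q=(x,t,w)\in S\cap V$ that minimizes $\Phi_{m,k}+\eta\|\cdot-q\|$ on $S\cap V$ and satisfies

$$\Phi_{m,k}(q)+\eta\|q-q'\|<\eta\rho'. \tag{3.13}$$

Hence $\|q-q'\|<\rho'$ and $\|q-q_0\|<\rho$. So $q$ is interior to $V$, is stationary for $\Gamma_{m,k}$, and has $\|w\|<\varepsilon/k$.

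If $w=0$, then $q\in T$. By (3.11), the left side of (3.13) would be at least $\eta\|q-q_0\|+\eta\|q-q'\|\ge\eta\rho'$, a contradiction. Thus $w\ne0$. □

We can now state the main result.

**Theorem 8** *Let $X$ and $Z$ be Asplund spaces, let $F:X\rightrightarrows Z$ satisfy (2.6), and let $\varepsilon'>\varepsilon$. Then at least one of the following holds.*

(A) *There is an $(\varepsilon',\lambda)$-admissible multiplier with $\|y^*\|\le\varepsilon'/\lambda$.*

(B) *There is $x_0\in X$ with the following property. For every subspace $L\ni x_0$ with $\gamma(L)>0$, in particular for every finite-dimensional $L\ni x_0$, there is a sequence of $(\varepsilon',\lambda)$-admissible multipliers $(y_k,z_k,y_k^*,z_k^*)$ such that*

$$\|y_k^*\|_L\le\frac{\varepsilon'}{\lambda},\qquad \|y_k^*\|\le\frac{\varepsilon'}{\gamma(L)},\qquad \|z_k^*\|\to\infty. \tag{3.14}$$

*Moreover, $z_k=\bar z-t_ke+w_k$, where*

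$$|t_k|<\varepsilon,\qquad 0\ne w_k\to0,\qquad \frac{\langle z_k^*,w_k\rangle}{\|z_k^*\|\,\|w_k\|}\to1. \tag{3.15}$$

*If $\bar z-te\notin F(\bar x+\lambda\mathbb B)$ for all $t\in(0,\varepsilon]$, the alternative holds with $x_0=0$.*

**Proof.** We may assume that $\bar x=0$ and $\bar z=0$. Choose $\eta\in(0,1/4)$ such that

$$\varepsilon+5\eta(\lambda+\varepsilon+1)\le(1-4\eta)\varepsilon', \tag{3.16}$$

and apply Lemma 7. Under the hypothesis of the last assertion, the relations $-t_0e\in F(x_0)$ and $\beta\|x_0\|\le t_0<\varepsilon$ force $t_0=0$ and $x_0=0$.

We first construct an admissible multiplier from any point $q=(x,t,w)\in S\cap Q$ that is stationary for $\Gamma_{m,k}$. Apply Proposition 2(ii) to $\Gamma_{m,k}+3\eta\|\cdot-q\|$ with $\delta\le\eta$, and use the sum rule of convex analysis. We obtain $\tilde q=(\tilde x,\tilde t,\tilde w)\in W$ and $\hat q=(y,\hat t,\hat w)\in S$ within distance $\delta$ of $q$, together with

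$$\xi\in\partial\Gamma_{m,k}(\tilde q),\qquad \nu=(x^*,\tau,-\zeta^*)\in\widehat N(\hat q;S),\qquad \|\xi+\nu\|\le4\eta.$$

Here $\xi=(\beta u^*+mv^*,-1,kw^*)$, where $u^*,v^*,w^*$ have norm at most one, $v^*$ vanishes on $L$, and $\langle w^*,\tilde w\rangle=\|\tilde w\|$. The dual of the sum norm is the maximum norm, so

$$\|x^*+\beta u^*+mv^*\|\le4\eta,\qquad |\tau-1|\le4\eta,\qquad \|\zeta^*-kw^*\|\le4\eta. \tag{3.17}$$

Since $\Gamma_{m,k}$ is sublinear, $\langle\xi,\tilde q\rangle=\Gamma_{m,k}(\tilde q)\ge-\tilde t$. Consequently,

$$\langle\xi,\hat q\rangle\ge-t-\delta-2\delta\max\{\beta+m,1,k\}.$$

Because $t<\varepsilon$ and $Q$ is open, we may take $\delta$ so small that $\langle\xi,\hat q\rangle\ge-\varepsilon$ and $\hat q\in Q$.

Put $z:=\hat w-\hat te\in F(y)$. The set $S$ contains the line $\hat q+\mathbb R(0,1,e)$ and the set $\{(x',\hat t,z'+\hat te)\mid z'\in F(x')\}$. Testing $\nu$ on these two subsets gives

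$$\tau=\langle\zeta^*,e\rangle,\qquad (x^*,-\zeta^*)\in\widehat N((y,z);\operatorname{gph}F). \tag{3.18}$$

As $\tau\ge1-4\eta>0$, the elements $y^*:=x^*/\tau$ and $z^*:=\zeta^*/\tau$ form a normalized multiplier at $(y,z)$. We have $\|y\|<\lambda$, and (3.16) yields

$$\tau\big(\langle z^*,z\rangle-\langle y^*,y\rangle\big)=-\langle\nu,\hat q\rangle\ge\langle\xi,\hat q\rangle-4\eta\|\hat q\|\ge-\varepsilon-4\eta(\lambda+\varepsilon+1)\ge-\tau\varepsilon'.$$

So the multiplier is $(\varepsilon',\lambda)$-admissible. By (3.16) and (3.17),

$$\tau\|y^*\|_L\le\beta+4\eta\le\tau\varepsilon'/\lambda,\qquad \tau\|y^*\|\le\beta+m+4\eta. \tag{3.19}$$

In case (a) of Lemma 7 we have $m=0$, and (3.19) with $L=X$ proves (A).

In case (b), fix $L$ and carry out the construction for each large $k$. Since $m\le M$ and $\gamma(L)\le\lambda$,

$$\tau\|y^*\|\le\frac{\varepsilon}{\gamma(L)}+5\eta\le\frac{\varepsilon+5\eta\lambda}{\gamma(L)}\le\frac{\tau\varepsilon'}{\gamma(L)}.$$

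In this case $0<\|w\|<\varepsilon/k$. We may therefore also require $\delta$ to be so small that

$$\tilde w\ne0,\qquad 0<\|\hat w\|<\varepsilon/k,\qquad 4\delta\le\|\hat w\|/k.$$

Then $\|w^*\|=1$ and

$$\langle w^*,\hat w\rangle\ge\|\hat w\|-2\|\hat w-\tilde w\|\ge(1-1/k)\|\hat w\|.$$

Since $4\eta<1$, the last inequality of (3.17) gives

$$k-1\le\|\zeta^*\|\le k+1,\qquad \langle\zeta^*,\hat w\rangle\ge(k-2)\|\hat w\|.$$

Finally, $0<\tau<2$. Letting $k\to\infty$, with $t_k:=\hat t$ and $w_k:=\hat w$, we obtain (3.14) and (3.15). □

Relation (3.15) says that the large multipliers are aligned with nonzero displacements $w_k$ from the line $\bar z+\mathbb Re$. Conditions of this type appear in the enhanced Fritz John theory [3] and in [19].

The Asplund property entered only through Proposition 2(ii). In any Banach space that statement holds for Clarke normals, with $q_1=q_2=q$ [6, Corollary to Proposition 2.4.3]. So does (3.18), because the isomorphism $(x,t,w)\mapsto(x,w-te,t)$ maps $S$ onto $\operatorname{gph}F\times\mathbb R$. Hence Theorem 8 is true in all Banach spaces with the Clarke coderivative in place of the Fréchet one.

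We return to problem (3.9).

**Corollary 9** *Let $f:X\to Z$ be continuous between Asplund spaces, let $\Omega$ and $\Theta\ni0$ be closed, and let $\bar x$ be $\varepsilon e$-optimal. Fix $\lambda>0$, $\varepsilon'>\varepsilon$, a finite-dimensional subspace $L\subset X$, and $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to\infty$ as $r\to\infty$. Then there are $y\in\Omega$ with $\|y-\bar x\|<\lambda$, $\theta\in\Theta$, and*

$$z^*\in-\widehat N(\theta;\Theta),\qquad y^*\in\widehat D^*F(y,f(y)+\theta)(z^*)\subset\widehat D^*f_\Omega(y)(z^*)$$

*satisfying (1.4), where $F$ is given by (3.10).*

**Proof.** Apply Theorem 8 to $F$. A multiplier from (A) satisfies (1.4). In case (B), use $L':=L+\mathbb Rx_0$ and choose $k$ with $\omega(\|z_k^*\|)\ge\varepsilon'/\gamma(L')$. Lemma 6(a) gives the inclusions. □

To recover (1.3), let $\|e\|=1$ and take $\omega(r)=\varepsilon'r/\lambda$. Then $\|z^*\|\ge1$, so $\|y^*\|/\|z^*\|\le\varepsilon'/\lambda$. For $\lambda>\varepsilon$ and $\varepsilon'$ close to $\varepsilon$, this is less than $\varepsilon/(\lambda-\varepsilon)$.

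The statement in [1, Theorem 9] also places $y^*$ in the coderivative of $F$ at $(y,f(y))$. Lemma 6(a) gives this when $\Theta+\Theta\subset\Theta$. For general ordering sets, the shift by $\theta$ is necessary. Indeed, for $f\equiv0$ on $\mathbb R$, $\Theta=[-1,1]$, $e=1$ and $\varepsilon=2$, every point is $\varepsilon e$-optimal, while $(y,f(y))$ is interior to $\operatorname{gph}F$.

**Corollary 10** *In the setting of Corollary 9, the following hold.*

(a) *If $f$ is locally Lipschitz, then $y^*\in\partial\langle z^*,f\rangle(y)+N(y;\Omega)$.*

(b) *If $\bar x$ is $\varepsilon e$-optimal for arbitrarily small $\varepsilon>0$, then both $\lambda$ and $\varepsilon'/\lambda$ may be replaced by any prescribed $\delta>0$.*

**Proof.** Assertion (a) follows from Lemma 6(c) and Proposition 2(iii). For (b), take $\lambda=\delta$, $\varepsilon'=\delta^2$ and $\varepsilon<\delta^2$. □

Part (a) does not need the strict Lipschitz property assumed for the scalarized rule in [1, Theorem 11]. The next example shows that (1.4) is strictly stronger than the conjunction of the norm and weak\* conditions discussed in the Introduction.

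**Example 11** Let $X=\ell_2\times\mathbb R\times\mathbb R$ and $Z=\mathbb R^2$ carry the maximum product norms. Take $\Theta=\mathbb R_+\times\{0\}$, $e=(1,0)$, and the Lipschitz mapping

$$f(u,s,p):=\Big(-\max\{\|u\|,s\},\ \operatorname{sgn}(p)\big(|p|-(s-\|u\|)^+\big)^+\Big).$$

Since $f(0,s,0)=-se$ for $s\ge0$, the origin is not $\varepsilon e$-optimal for any $\varepsilon>0$.

Both earlier conditions nevertheless hold arbitrarily near the origin. Around $(0,s,0)$ with $s>0$, the second component of $f$ vanishes, so (1.3) holds with $z^*=(0,1)$ and $y^*=0$. At $(u,0,0)$ with $u\ne0$, the normalized choice $z^*=(1,0)$ gives $y^*=(-u/\|u\|,0,0)$. For a suitable, arbitrarily small $u$, this vanishes on any prescribed finite-dimensional subspace.

Now let $L=\{0\}\times\mathbb R^2$, $y=(u,s,p)$, $z^*=(1,\mu)$ and $y^*\in\widehat D^*f(y)(z^*)$. We apply Lemma 6(c) and (2.5).

- If $s>\|u\|$, increase $s$ by $\tau$ and move $p$ by at most $\tau$ to keep the second component of $f$ fixed. This changes $f$ by $-\tau e$, so $\|y^*\|_L\ge1$.
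- If $s\le\|u\|$, move $u$ radially outward by $\tau$ and add $-\tau\operatorname{sgn}\mu$ to $p$. This lowers $\langle z^*,f\rangle$ by $\tau(1+|\mu|)$, so $\|y^*\|\ge1+|\mu|=\|z^*\|$.

Hence (1.4) fails everywhere when $\varepsilon'<\lambda$ and $\omega(r)=r/2$.

## 4 Refined conditions for εe-optimal solutions and their sharpness

We first record situations in which case (B) is not needed.

**Corollary 12** *Under the hypotheses of Theorem 8, assertion (A) holds in each of the following cases:*

(a) *$\dim X<\infty$;*

(b) *$\bar z-\varepsilon e\notin\operatorname{cl}F(\bar x+\lambda\mathbb B)$;*

(c) *along every sequence of $(\varepsilon',\lambda)$-admissible multipliers, boundedness of $\{y_k^*\}$ implies boundedness of $\{z_k^*\}$.*

**Proof.** In cases (a) and (b) we have $\gamma(X)>0$, and (B) with $L=X$ implies (A). In case (c), assertion (B) fails for $L=\mathbb Rx_0$. □

Case (b) is essentially the mean value inequality of [7]. Case (c) requires no rate of growth of $\|y^*\|$ in terms of $\|z^*\|$.

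For convex cones we can decide exactly when (A) holds for all objectives. The construction below uses a sequence without convergent subsequences in the manner of Vanderwerff and Zhu's counterexample to the strong fuzzy sum rule [18].

**Theorem 13** *Let $X$ and $Z$ be Asplund spaces, let $\Theta\subset Z$ be a closed convex cone, and let $e\in\Theta\setminus(-\Theta)$. The following are equivalent.*

(i) *For every continuous $f:X\to Z$, all $\varepsilon'>\varepsilon>0$ and $\lambda>0$, and every $\varepsilon e$-optimal point $\bar x$ of $f$ on $X$, assertion (A) holds for $F=f+\Theta$ and $\bar z=f(\bar x)$.*

(ii) *Either $\dim X<\infty$ or $e\in\operatorname{int}\Theta$.*

*More precisely, suppose that $e\notin\operatorname{int}\Theta$, that $L\subset X$ is an infinite-dimensional subspace, and that $C>0$. Then there is a Lipschitz $f:X\to Z$ for which $0$ is $\varepsilon e$-optimal for every $\varepsilon>0$, while every normalized multiplier of $f+\Theta$ satisfies $\|y^*\|_L\ge C$.*

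**Proof.** If $\dim X<\infty$, then (i) follows from Corollary 12(a). If $e+\rho\mathbb B\subset\Theta$ with $\rho>0$, then Lemma 6(a),(b) gives $\rho\|z^*\|\le\langle z^*,e\rangle=1$ for every normalized multiplier, and Corollary 12(c) applies. It remains to prove the last assertion, which with $L=X$ shows that (i) implies (ii).

By Baire's theorem, the interior of a closed convex subset of a Banach space equals its algebraic interior. Hence there is $c\in Z$ such that $e-rc\notin\Theta$ for all $r>0$. It follows that

$$\sigma e-rc\notin\Theta\qquad\text{for all }\sigma\in\mathbb R,\ r>0. \tag{4.20}$$

Otherwise we could add $(|\sigma|+1-\sigma)e\in\Theta$ and divide by $|\sigma|+1$ to contradict the choice of $c$.

Choose linearly independent unit vectors $a,b\in L$ and biorthogonal functionals $a^*,b^*\in X^*$. Put $X_0:=\ker a^*\cap\ker b^*$. By Riesz's lemma, $L\cap X_0$ contains unit vectors $u_n$ at mutual distances at least $1/2$. Write each $x\in X$ as $x=u+ta+sb$ with $u\in X_0$, and define

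$$h(x):=\inf_{n\in\mathbb N}\Big(\|u-t^+u_n\|+\frac1n\Big)+|s|,\qquad f(x):=-te+h(x)c. \tag{4.21}$$

Both mappings are Lipschitz, $h\ge0$, and $f(0)=0$. If $h(x)=0$, then $t^+u_{n_j}\to u$ for some $n_j\to\infty$, which forces $t\le0$.

Suppose that $-\varepsilon e\in f(x)+\Theta$, that is, $(t-\varepsilon)e-h(x)c\in\Theta$. By (4.20), $h(x)=0$. Then $t-\varepsilon<0$, and so $-e\in\Theta$, a contradiction. Thus $0$ is $\varepsilon e$-optimal for every $\varepsilon>0$.

Consider a normalized multiplier at $y=u+ta+sb$, and put $\mu:=\langle z^*,c\rangle$. By Lemma 6, $y^*\in\widehat\partial g(y)$ for $g:=\langle z^*,f\rangle=-a^*+\mu h$. For $\tau>0$, choose $v_\tau\in L$ as follows.

- If $\mu\le0$, let $v_\tau=a+b$ when $s\ge0$, and $v_\tau=a-b$ when $s<0$. In passing from $y$ to $y+\tau v_\tau$, the infimum in (4.21) decreases by at most $\tau$, while $|s|$ increases by $\tau$. Hence $h(y+\tau v_\tau)\ge h(y)$.
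- If $\mu>0$, choose $n$ attaining the infimum at $y$ to within $\tau^2$, and let $v_\tau=a+\tau^{-1}\big((t+\tau)^+-t^+\big)u_n$. The $n$th term of the infimum is unchanged, so $h(y+\tau v_\tau)\le h(y)+\tau^2$.

In both cases $\|v_\tau\|\le2$ and

$$g(y+\tau v_\tau)\le g(y)-\tau+|\mu|\tau^2.$$

By (2.5), $\|y^*\|_L\ge1/2$. Since $\Theta$ is a cone, the mapping $2Cf$ has all the required properties. □

Thus, for such a cone with $e\notin\operatorname{int}\Theta$ and $\dim X=\infty$, Corollary 9 fails for every infinite-dimensional $L$. It also fails for every bounded $\omega$.

**Example 14** In neither bound of (3.14) can the numerator be replaced by a number smaller than $\varepsilon$, and larger coderivatives do not remove the need for (B).

(a) Let $X=Z=\mathbb R$, $\Theta=\mathbb R_+$, $e=1$ and $f(x)=-\kappa\min\{x,\lambda\}$, where $0<\kappa<\varepsilon/\lambda$. The origin is $\varepsilon e$-optimal, and every normalized multiplier with $|y|<\lambda$ has $|y^*|=\kappa$. Letting $\kappa\uparrow\varepsilon/\lambda$ shows that the bound in (A) and the first bound in (3.14) are sharp.

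(b) Take $X$, $Z$, $\Theta$ and $e$ from Example 11, and let $\varepsilon<\varepsilon'<\lambda$. Use (4.21) with $c=(0,1)$, with $a,b$ the unit vectors of the two scalar factors, and with $\{u_n\}$ the standard basis of $\ell_2$. Now $\|v_\tau\|=1$, so every normalized multiplier has $\|y^*\|\ge1$, and (A) fails.

Suppose that $x_j=(u^j,t_j,s_j)$ is bounded and $d(-\varepsilon e,f(x_j)+\Theta)\to0$. Then $\liminf t_j\ge\varepsilon$ and $h(x_j)\to0$. Hence $\|u^j-t_ju_{n_j}\|\to0$ for some $n_j\to\infty$. The distance from $u_n$ to any finite-dimensional subspace of $\ell_2$ tends to one. Therefore $\liminf d(x_j,L)\ge\varepsilon$ for every finite-dimensional $L\subset X$, which gives $\gamma(L)\ge\varepsilon$. Every normalized multiplier thus satisfies $\|y^*\|\ge\varepsilon/\gamma(L)$.

(c) Let $X=c_0$, let $Z=\ell_2$ carry its natural cone, and take $f(x)=(2^{-n}x_n)_n$ and $e=(2^{-n})_n$. The origin is $\varepsilon e$-optimal for every $\varepsilon>0$. For all $z^*\ge0$ we have $\|f^*z^*\|=\langle z^*,e\rangle$. Since $f$ is linear, (A) fails for $\varepsilon'<\lambda$ even with limiting or Clarke coderivatives.

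Finally, the second inequality in (2.7) makes the necessary condition sufficient for convex problems, up to the endpoint value of the tolerance.

**Corollary 15** *Let $F:X\rightrightarrows Z$ be a mapping between Asplund spaces with a closed convex graph. Let $\bar z\in F(\bar x)$, $e\in Z$ and $\varepsilon\ge0$. The following are equivalent.*

(i) *$\bar z-te\notin F(X)$ for all $t>\varepsilon$.*

(ii) *For all $\varepsilon'>\varepsilon$, $\lambda>0$ and finite-dimensional $L\subset X$, there is an $(\varepsilon',\lambda)$-admissible multiplier with $\|y^*\|_L\le\varepsilon'/\lambda$.*

**Proof.** Assume (i). Apply Theorem 8 with a tolerance in $(\varepsilon,\varepsilon')$, enlarging $L$ by $x_0$ in case (B). This gives (ii).

Conversely, let $\bar z-te\in F(x)$, and take a multiplier from (ii) for $L=\mathbb R(x-\bar x)$. Convexity of the graph gives $\langle y^*,x-y\rangle\le\langle z^*,\bar z-te-z\rangle$. Together with (2.7), this yields

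$$t\le\varepsilon'-\langle y^*,x-\bar x\rangle\le\varepsilon'+\frac{\varepsilon'}{\lambda}\|x-\bar x\|.$$

Letting $\lambda\to\infty$ and then $\varepsilon'\downarrow\varepsilon$, we obtain $t\le\varepsilon$. □
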